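# Finite-Sum Constrained Optimization with Linear Predictors at All Constraint Levels: Tight Matrix-Vector Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex programs whose objective and $m$ constraints are averages of losses of linear predictions, as in Neyman-Pearson classification. We ask how many products with the data matrix and its transpose are needed to solve such a program to accuracy $\varepsilon$ for all constraint levels at once. Data points and predictors lie in the Euclidean unit ball, the losses are known, convex and 1-Lipschitz, and only products are counted. For fixed $m$ and $L$-smooth losses with $1\le L\le1/\varepsilon$, the worst-case answer is, up to a constant factor,

$$\min\left\{(L/\varepsilon^{m+1})^{1/3},\ (L/\varepsilon^{2})^{m/(m+2)},\ \varepsilon^{-2}\right\}.$$

Nonsmooth losses correspond to $L=1/\varepsilon$. With one constraint, their entire trade-off curve therefore costs $\Theta(1/\varepsilon)$ products, which is the Mirror-Prox bound for a single level. The lower bound holds for randomized algorithms. For a single level and arbitrary $m$, we give a deterministic method that uses $O(\varepsilon^{-2/3}\log(m+1))$ products, which is optimal for nonsmooth losses up to the logarithm.

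## 1. Introduction

Many learning tasks minimize one empirical risk while keeping others below given levels:

$$f^*:=\min_{x\in\mathcal X}f_0(x)\quad\text{s.t.}\quad f_i(x)\le r_i,\ \ i=1,\dots,m,\tag{1}$$

$$f_i(x)=\frac1{n_i}\sum_{j=1}^{n_i}\phi_{ij}(\xi_{ij}^\top x).\tag{2}$$

In Neyman-Pearson classification, $m=1$, and $f_0$ and $f_1$ are surrogate risks on the two classes.

Lin, Ma & Yang (2018) solve (1) by level-set methods. They use (2) to write each subproblem as a saddle-point problem in which the data enter only through a bilinear term. Their deterministic oracle needs $O(1/\varepsilon)$ multiplications by the data matrix and its transpose.

Suitable levels $r_i$ are rarely known in advance, so one usually wants the whole trade-off between the risks. The standard approach solves a grid of about $\varepsilon^{-m/2}$ problems one after another. We determine how much of this work can be shared.

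Let $\Theta\in\mathbb R^{n\times d}$, with $n=\sum_in_i$, have rows $\xi_{ij}^\top$. An algorithm knows $\mathcal X$, the sizes $n_i$ and the losses. It learns about $\Theta$ only through **products** $x\mapsto\Theta x$ and $\alpha\mapsto\Theta^\top\alpha$. Its complexity is the number of products, and other computation is not counted. We work under the following assumptions.

**Assumption 1.** *The set $\mathcal X$ is a nonempty compact convex subset of the Euclidean unit ball, and $\|\xi_{ij}\|\le1$.*

**Assumption 2.** *Each $\phi_{ij}$ is convex and 1-Lipschitz. Either (a) each $\phi_{ij}'$ is $L$-Lipschitz, where $1\le L\le1/\varepsilon$, or (b) no smoothness is assumed, and we set $L=1/\varepsilon$.*

The logistic loss falls under (a) and the hinge loss under (b).

**Contributions:**

- For every fixed $m$, we determine the complexity of solving (1) at all levels, with no logarithmic gap. It is $\Theta(\varepsilon^{-p})$ with the following exponents $p$.

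| | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|
| Nonsmooth losses | $1$ | $4/3$ | $5/3$ | $2$ |
| Smooth losses, $L=1$ | $2/3$ | $1$ | $6/5$ | $2m/(m+2)$ |

- These exponents are strictly smaller than $m/2+2/3$ and $m/2+1/3$, which an optimal single-problem solver gives when run separately at each grid point. For $m\ge5$, or $m\ge3$ when $L=1$, there are fewer products than grid points.
- The lower bound holds for randomized algorithms on the Euclidean ball. It rests on a direct-sum bound for Gaussian linear systems with many right-hand sides.
- For one level and any $m$, we reduce the $O(1/\varepsilon)$ products of the deterministic oracle in Lin et al. (2018) to $O(\varepsilon^{-2/3}\log(m+1))$.

## 2. The Level Function and the Main Results

For $r=(r_0,\dots,r_m)$, define

$$\mathcal P(r;x):=\max_{0\le i\le m}[f_i(x)-r_i],\qquad H(r):=\min_{x\in\mathcal X}\mathcal P(r;x).$$

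A level-set method looks for a root of $H$ in $r_0$ and calls an oracle at each trial value. We ask for an oracle that needs no further access to the data.

**Definition 1.** *An **$\varepsilon$-uniform oracle** consists of a map $x(\cdot)$ into $\mathcal X$ and a convex function $U$, both determined by the products already made, such that*

$$\mathcal P(r;x(r))\le U(r)\le H(r)+\varepsilon\quad\text{for all }r\in\mathbb R^{m+1}.$$

Every tangent of $U-\varepsilon$ is an affine minorant of $H$. Put

$$Q:=\min\{Q_1,Q_2,\varepsilon^{-2}\},\qquad Q_1:=(L/\varepsilon^{m+1})^{1/3},\qquad Q_2:=(L/\varepsilon^2)^{m/(m+2)}.$$

**Theorem 1.** *Fix $m\ge1$ and let $0<\varepsilon\le\varepsilon_0(m)$. Under Assumptions 1 and 2, the following hold with constants depending only on $m$.*

*(a) With probability at least $9/10$, a randomized algorithm builds an $\varepsilon$-uniform oracle from $O(Q)$ products. If $\varepsilon^{-m/2}\le L/\varepsilon$, a deterministic algorithm does so.*

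*(b) Suppose a randomized algorithm returns, with probability at least $2/3$ on every instance, a map $x(\cdot)$ into $\mathcal X$ with $\mathcal P(r;x(r))\le H(r)+\varepsilon$ for all $r$. Then it needs $\Omega(Q)$ products, even when $\mathcal X$ is the unit ball and $n,d$ are polynomial in $1/\varepsilon$.*

**Theorem 2.** *Let $m\ge1$ be arbitrary and $0<\varepsilon\le\varepsilon_0$. Under Assumptions 1 and 2, the following hold with absolute constants.*

*(a) Given $r$, a deterministic algorithm uses $O(\varepsilon^{-2/3}\log(m+1))$ products. It returns $x\in\mathcal X$ and an affine function $\underline H\le H$ with $\mathcal P(r;x)\le\underline H(r)+\varepsilon$.*

*(b) Finding $x\in\mathcal X$ with $\mathcal P(r;x)\le H(r)+\varepsilon$, with probability $2/3$, needs $\Omega((L/\varepsilon)^{1/3})$ products in the worst case.*

Both upper bounds give exactly feasible solutions.

**Corollary 1.** *Suppose some $\bar x\in\mathcal X$ satisfies $f_i(\bar x)\le r_i-\theta$ for all $i\ge1$, where $\theta\ge\varepsilon$. An $\varepsilon$-uniform oracle gives a feasible solution of (1) with $f_0-f^*\le(2+2/\theta)\varepsilon$, without further products. The same guarantee follows from $O(\log(1/\varepsilon))$ calls to the algorithm of Theorem 2(a).*

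## 3. Oracles for Level-Set Methods

Subtracting known constants, assume $\phi_{ij}(0)=0$. Let $A$ be the matrix whose $i$th block $A_i$ has rows $\xi_{ij}^\top/\sqrt{n_i}$, and put $\Phi_i(z)=n_i^{-1}\sum_j\phi_{ij}(\sqrt{n_i}z_{ij})$. Then

$$f_i(x)=\Phi_i(Ax),\qquad\|A_i\|_F\le1,\qquad|f_i|\le1\text{ on }\mathcal X.$$

The function $\Phi_i$ is known and depends only on block $i$. It is 1-Lipschitz, and it is $L$-smooth under Assumption 2(a). We write $M=m+1$, and $\Delta$ for the simplex in $\mathbb R^M$.

### 3.1. Extragradient Steps with a Low-Rank Model

All subproblems can share one approximation $\hat A$ of $A$.

**Lemma 1** (Halko et al., 2011, Theorem 10.6, with oversampling $k+1$)**.** *Let $k\ge2$. Let $P$ project onto the span of the images under $A$ of $2k+1$ independent standard Gaussian vectors. Then $\mathbb E\|A-PA\|_2\le6\|A\|_F/\sqrt k$.*

By Markov's inequality, $O(1+M/\sigma^2)$ products give $\|A-\hat A\|_2\le\sigma$ with probability at least $9/10$.

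Consider $\mathcal K(x,w)=\langle\alpha,Ax\rangle-g(w)$, where $g$ is a known closed convex function and $w$ is either $\alpha$ or a pair $(y,\alpha)$. For a Bregman divergence $D$ and $z=(x,w)$, put $V(z,z')=\frac12\|x-x'\|^2+D(w,w')$. Write $E=A-\hat A$.

**Algorithm 1** (one step from $\bar z$, with step size $\eta$ and a linear function $c$)

1. Compute $A\bar x$ and $A^\top\bar\alpha$.
2. Let $z=(x,w)$, with $x\in\mathcal X$, be the saddle point of
$$\eta\left[\mathcal K(x,w)-\langle\alpha-\bar\alpha,E(x-\bar x)\rangle\right]+\tfrac12\|x-\bar x\|^2-D(w,\bar w).$$
3. Compute $Ax$ and $A^\top\alpha$.
4. Set $x^+=\arg\min_{x'\in\mathcal X}\ \eta\mathcal K(x',w)+\frac12\|x'-\bar x\|^2$.
5. Set $w^+=\arg\max_{w'}\ \eta\mathcal K(x,w')-c(w')-D(w',\bar w)$.

The next step starts from $z^+$. Line 2 needs no products, because its objective involves $A$ only through $\hat A$, $A\bar x$ and $A^\top\bar\alpha$.

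**Lemma 2.** *For every $z'=(x',w')$,*

$$\eta[\mathcal K(x,w')-\mathcal K(x',w)]\le V(z',\bar z)-V(z',z^+)-V(z^+,z)-V(z,\bar z)+c(w')-c(w^+)+\eta\mathcal E,$$

*where $\mathcal E=\langle\alpha-\bar\alpha,E(x-x^+)\rangle+\langle\alpha^+-\alpha,E(x-\bar x)\rangle$.*

**Lemma 3.** *Let $\Psi$ be known, convex and $\bar L$-smooth, and let $\|E\|_2\le\sigma$. Given an $e$-optimal point of $\min_{\mathcal X}\Psi(Ax)$, one can find an $(e/20)$-optimal point with $O(1+\sigma\sqrt{\bar L/e})$ products.*

Both lemmas are proved in Appendix A.

### 3.2. A Stable Parametrization of the Trade-Off

Assume smooth losses. The minimizers of weighted sums can jump as the weights change, so we add curvature. Let $\chi(s)=2s+s^2/2$ on $[-1,1]$, continued by its tangents outside, so that $1\le\chi'\le3$. For $u\in[0,1]^M$, put

$$F_u(x)=\sum_iu_i^2\chi(f_i(x)),\qquad e_u(x)=F_u(x)-\min_{\mathcal X}F_u.$$

Then $F_u(x)=\Psi_u(Ax)$, where $\Psi_u$ is known, convex and $4L$-smooth.

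**Lemma 4.** *The following hold for every $x\in\mathcal X$.*

*(a) If $x^*$ minimizes $F_u$, then*
$$e_u(x)\ge\sum_iu_i^2\Big[\tfrac12(f_i(x)-f_i(x^*))^2+\tfrac1{2L}\|\nabla\Phi_i(Ax)-\nabla\Phi_i(Ax^*)\|^2\Big].$$

*(b) If $u\le v$ coordinatewise, then $e_u(x)\le2e_v(x)+36\|u-v\|^2$.*

*(c) Let $y\in\Delta$, and let $x^*$ minimize $y^\top f$. Then $x^*$ minimizes some $F_u$ with $\max_iu_i=1$, $y_i\le3u_i^2$ and $y^\top(f(x)-f(x^*))\le e_u(x)$.*

The proof is in Appendix B. Let $\mathcal G_\ell$ be the set of $v\in\{2^{-\ell},2\cdot2^{-\ell},\dots,1\}^M$ with $\max_iv_i=1$. It has at most $M2^{m\ell}$ points. The parent of $v\in\mathcal G_\ell$ is obtained by rounding its coordinates up to multiples of $2^{1-\ell}$.

**Algorithm 2** (uniform oracle, with parameters $\sigma$ and $h=2^{-\ell^*}$)

1. Compute $\hat A$ to accuracy $\sigma$ by Lemma 1. Give the single node $v$ of $\mathcal G_0$ any point $x_v\in\mathcal X$.
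2. For $\ell=1,\dots,\ell^*$ and $v\in\mathcal G_\ell$, obtain $x_v$ by applying Lemma 3 to $F_v$. Start from the parent's point and use $e=68M4^{-\ell}$.
3. For $v\in\mathcal G_{\ell^*}$, compute $Ax_v$, and $A^\top\nabla\Phi_i(Ax_v)$ for each $i$.
4. Let $\mathcal A$ be the set of matrices $A'$ that agree with all products made and satisfy $\|A'-\hat A\|_2\le\sigma$. Put $\bar f_i(x)=\max_{A'\in\mathcal A}\Phi_i(A'x)$.
5. Return $U(r)=\min_{x\in\mathcal X}\max_i[\bar f_i(x)-r_i]$ and a minimizer $x(r)$.

**Proposition 1.** *For fixed $m$, Algorithm 2 uses*
$$O\big(\sigma^{-2}+h^{-m}(1+\sigma\sqrt L/h)\big)$$
*products. If $\|A-\hat A\|_2\le\sigma$, it returns a uniform oracle of accuracy*
$$O\big(\min\{h^2,\ \sigma h\sqrt L+\sigma^2L,\ \sigma\}\big).$$

The middle term explains why a coarse grid can suffice. The products in line 3 remove the model error along the dual solution at each node, and nearby problems have nearby dual solutions. Appendix C proves the proposition and Theorem 1(a).

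### 3.3. An Oracle for Many Constraints

The cost of the model in Lemma 1 grows with $M$. To avoid this at a single level, we use the perspective formulation and the dilated divergence of Lin et al. (2018) and Hoda et al. (2010). On $\mathcal W=\{(y,\alpha):y\in\Delta,\ \|\alpha_i\|\le y_i\}$, put

$$g(w)=\sum_iy_i\left[\Phi_i^*(\alpha_i/y_i)+r_i\right],\qquad D(w,w')=\sum_iy_i\ln\frac{y_i}{y_i'}+\frac12\sum_iy_i\Big\|\frac{\alpha_i}{y_i}-\frac{\alpha_i'}{y_i'}\Big\|^2.$$

Here $\Phi_i^*$ is the conjugate on block $i$, and terms with $y_i=0$ vanish. Then $\max_w\mathcal K(x,w)=\mathcal P(r;x)$.

We learn $A$ along the directions in which the iterates err. Each constraint is penalized by the amount of its data revealed in that step. The total penalty on any one constraint is at most 1.

**Algorithm 3** (one level, with $\Omega=4+\ln M$)

Start from $P=0$, any $\bar x\in\mathcal X$, uniform $\bar y$ and $\bar\alpha=0$. Repeat $\lceil7\Omega\varepsilon^{-2/3}\rceil$ times:

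1. Run lines 1–3 of Algorithm 1 with $\hat A=AP$. Use $\eta=\Omega/\varepsilon$ if it gives $\eta\sqrt{V(z,\bar z)}\le1/10$. Otherwise use a smaller $\eta$ that gives equality.
2. Let $P^+$ project onto the span of $\operatorname{range}P$, $x-\bar x$ and $A^\top(\alpha-\bar\alpha)$. Compute $AP^+$ and $c_i=\|A_i(P^+-P)\|_F^2$.
3. Run lines 4–5 of Algorithm 1 with $c(w')=\sum_ic_iy_i'$. Set $\bar z=z^+$ and $P=P^+$.

Return the $\eta$-weighted average of the points $z$.

Each iteration uses at most five products. Appendix D proves Theorem 2(a) and Corollary 1.

## 4. Lower Bounds

The main hard instance hides $K$ linear systems with a common $N\times N$ matrix. Each one alone can be solved to the required accuracy with about $N/K$ products. The next lemma implies that solving all of them takes $\Omega(N)$.

**Lemma 5.** *Let $G\in\mathbb R^{N\times N}$ be standard Gaussian, with $N$ above an absolute constant. Consider $q\le N/2$ adaptive products with $G$ or $G^\top$, of which the first $K\ge1$ are $G^\top e_1,\dots,G^\top e_K$. Let $\mathcal V$ be the span of the vectors multiplied by $G$. There are random vectors $\lambda_1,\dots,\lambda_K\perp G\mathcal V$ with*

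$$\mathbb E\sum_k\|\lambda_k\|^2=O(q),\qquad\mathbb E\sum_k\|\Pi\lambda_k-e_k\|^2=O(Kq/N),$$

*where $\Pi$ keeps the first $K$ coordinates.*

We also need the $m$ levels to select one of the $K$ systems, using only functions of the form (2). Call a function *admissible* if it has the form (2) with $\|\xi\|\le1$ and convex losses that are $O(1)$-Lipschitz and $O(L)$-smooth. The constants may depend only on $m$.

**Lemma 6.** *Let $b>0$, let $\kappa\ge1$ be an integer, and put $K=\kappa^m$. Suppose*

$$b\kappa^2\le1,\qquad b^2K\le1,\qquad b^2K\kappa^2\le L.\tag{3}$$

*There is an admissible function $\Gamma(t,\zeta,s)$ on $\mathbb R^m\times(\mathbb R^\kappa)^m\times\mathbb R^K$, with polynomially many terms in $\kappa$, that has the following property. For every $k\in\{1,\dots,\kappa\}^m$, with $t^k=k/\kappa$ and $\zeta^k=(e_{k_1},\dots,e_{k_m})$,*

$$\nabla\Gamma(t^k,\zeta^k,e_k)=(64t^k,\,0,\,-be_k).$$

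Under the constraints $t\ge t^k$, an accurate minimizer of $\Gamma$ must therefore have a large coordinate $s_k$. Appendices E and F prove the two lemmas. Appendix G combines them to prove Theorems 1(b) and 2(b).

## 5. Discussion and Related Work

Affine-minorant oracles were introduced by Aravkin et al. (2019), and Lin et al. (2018) adapted them to feasible methods. Stochastic methods for one instance of (1), or of its level subproblem, include those of Carmon & Hausler (2022) and Gharehmohammadlou & Boob (2026). They count component gradients and can be faster when single rows are cheap to access.

The grid size $\varepsilon^{-m/2}$ goes back to Dudley (1974), and Lemma 4 is a version of his parametrization of a convex surface. Giesen et al. (2012) and Ndiaye et al. (2019) bound the grid size for solution paths. Bach et al. (2006) trace the path of cost-sensitive support vector machines. Dong et al. (2025) share gradient evaluations across parameters, assuming strong convexity and a well-approximable path. Theorem 1 needs neither assumption. Its $\varepsilon^{-2}$ upper bound can also be obtained by sampling rows.

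The closest algorithms are those of Karmarkar, O'Carroll & Sidford (2025; 2026). They obtain $\tilde O(\varepsilon^{-2/3})$ products for Euclidean games with bounded Frobenius norm and for matrix games over a simplex. Theorem 2(a) extends this rate to any number of nonlinear finite-sum constraints. The rank-one updates that derandomize Theorem 1(a) are their idea. Liu et al. (2023) also exploit low-rank structure for a single problem. Algorithm 1 is a composite form of Mirror-Prox (Nemirovski, 2004). Algorithm 3 borrows the large-step rule of Monteiro & Svaiter (2012) and the correction term of Steinhardt & Liang (2014).

Kornowski & Shamir (2025) prove lower bounds for deterministic algorithms on matrix games. Braverman et al. (2020) use the fact that the unexplored part of a Wishart matrix is again Wishart. Lemma 5 starts from the same invariance, but it must handle products on both sides and many right-hand sides.

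Our results have two limitations. We solve auxiliary problems exactly and claim no running-time bound. Also, the lower bounds use designed piecewise quadratic losses, so a particular loss such as the logistic loss could be easier.

## 6. Conclusion

For a fixed number of constraints, we determined the matrix-vector complexity of solving (1)–(2) at all levels. Its exponent in $1/\varepsilon$ never exceeds 2. For one level, the dependence on the number of constraints is at most logarithmic. The sharp dependence on a growing number of constraints at all levels remains open.

## Appendix A. Proofs of Lemmas 2 and 3

**Lemma 2.** If $a$ minimizes $\varphi+D(\cdot,\bar a)$ and $\varphi$ is convex, the three-point inequality states that

$$\varphi(a)-\varphi(a')\le D(a',\bar a)-D(a',a)-D(a,\bar a).$$

Apply it to both players in line 2, with comparison point $z^+$:

$$\eta[\mathcal K(x,w^+)-\mathcal K(x^+,w)]-\eta\mathcal E\le V(z^+,\bar z)-V(z^+,z)-V(z,\bar z).$$

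Apply it to lines 4 and 5, with comparison point $z'$:

$$\begin{aligned}&\eta[\mathcal K(x,w')-\mathcal K(x,w^+)+\mathcal K(x^+,w)-\mathcal K(x',w)]\\&\qquad\le V(z',\bar z)-V(z',z^+)-V(z^+,\bar z)+c(w')-c(w^+).\end{aligned}$$

Adding the two inequalities proves the lemma. ∎

**Lemma 3.** Let $x^0$ be the given point and $x^*$ a minimizer. Put $\rho=\sqrt{\bar Le}$. Run Algorithm 1 with

$$g=\Psi^*,\qquad D(\alpha,\alpha')=\frac{\|\alpha-\alpha'\|^2}{2\rho^2},\qquad c=0,\qquad\eta=\frac1{\sigma\rho}.$$

Start from $x^0$ and $\alpha^0=\nabla\Psi(Ax^0)$, and take $T=\lceil100\sigma\sqrt{\bar L/e}\rceil$ steps. In each step,

$$\|E(x-x^+)\|\le\sigma\|x-x^+\|,\qquad\|E(x-\bar x)\|\le\sigma\|x-\bar x\|.\tag{4}$$

Young's inequality then gives $\eta\mathcal E\le V(z,\bar z)+V(z^+,z)$.

Let $\tilde x$ be the average of the points $x$, and let $\tilde e$ be its error. Sum Lemma 2 with $x'=x^*$ and $\alpha'=\nabla\Psi(A\tilde x)$. Since $\mathcal K(x^*,\alpha)\le\Psi(Ax^*)$,

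$$\tilde e\le\frac{\sigma\rho}T\Big(2+\frac{\|\alpha'-\alpha^0\|^2}{2\rho^2}\Big).$$

By smoothness and the optimality of $x^*$, $\|\nabla\Psi(Ax)-\nabla\Psi(Ax^*)\|^2$ is at most $2\bar L$ times the error of $x$. Hence $\|\alpha'-\alpha^0\|^2\le4\bar L(e+\tilde e)$. It follows that $\tilde e\le(4e+2\tilde e)/100$, so $\tilde e\le e/20$. ∎

## Appendix B. Proof of Lemma 4

(a) By optimality, $e_u(x)$ is at least the Bregman divergence of $F_u$ between $x$ and $x^*$. Because $|f_i|\le1$, this divergence equals

$$\sum_iu_i^2\Big[\tfrac12(f_i(x)-f_i(x^*))^2+\chi'(f_i(x^*))\,D_{\Phi_i}(Ax,Ax^*)\Big].$$

Now use $\chi'\ge1$ and $D_{\Phi_i}(z,z')\ge\|\nabla\Phi_i(z)-\nabla\Phi_i(z')\|^2/(2L)$.

(b) Let $x^*$ minimize $F_u$. Since $v_i^2-u_i^2\le2v_i(v_i-u_i)$ and $\chi$ is 3-Lipschitz,

$$e_u(x)\le e_v(x)-e_v(x^*)+6\|u-v\|\Big(\sum_iv_i^2(f_i(x)-f_i(x^*))^2\Big)^{1/2}.$$

By (a) for $v$ and the triangle inequality, the square root is at most $\sqrt{2e_v(x)}+\sqrt{2e_v(x^*)}$. Apply $6\delta\sqrt{2e}\le e+18\delta^2$ to both terms.

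(c) Put $u_i^2=\lambda y_i/\chi'(f_i(x^*))$, with $\lambda$ chosen so that $\max_iu_i=1$. Then $\lambda\ge1$ and $y_i\le3u_i^2$. Convexity of $\chi$ gives $F_u(x)-F_u(x^*)\ge\lambda y^\top(f(x)-f(x^*))\ge0$. ∎

## Appendix C. Proofs of Proposition 1 and Theorem 1(a)

**Proposition 1.** A node of $\mathcal G_\ell$ costs $O(1+\sigma\sqrt L2^\ell)$ products. Summing over nodes and adding the cost of $\hat A$ gives the stated count.

We claim that $e_v(x_v)\le4M4^{-\ell}$ for $v\in\mathcal G_\ell$. For $\ell=0$ this follows from $\chi(1)-\chi(-1)=4$. For $\ell\ge1$, Lemma 4(b) bounds the error of the parent's point by $(32+36)M4^{-\ell}$, and Lemma 3 completes the induction.

Since $A\in\mathcal A$, each $\bar f_i$ is a convex upper bound on $f_i$. Hence $U$ is convex and $\mathcal P(r;x(r))\le U(r)$. By the minimax theorem,

$$U(r)-H(r)\le\max_{y\in\Delta}\Big[\min_{\mathcal X}y^\top\bar f-\min_{\mathcal X}y^\top f\Big].$$

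Fix $y$, and take $x^*$ and $u$ from Lemma 4(c). Round $u$ up to a node $v\in\mathcal G_{\ell^*}$. Lemma 4(b) gives $e_u(x_v)\le44Mh^2$. We bound the bracket in three ways.

First, $A'x_v=Ax_v$ for all $A'\in\mathcal A$. Therefore

$$y^\top\bar f(x_v)=y^\top f(x_v)\le y^\top f(x^*)+44Mh^2.\tag{5}$$

Second, every $A'\in\mathcal A$ satisfies $(A'-A)^\top\nabla\Phi_i(Ax_v)=0$ and $\|A'-A\|_2\le2\sigma$. By smoothness,

$$\bar f_i(x^*)-f_i(x^*)\le2\sigma\|\nabla\Phi_i(Ax^*)-\nabla\Phi_i(Ax_v)\|+2L\sigma^2.$$

By Jensen's inequality, $y_i\le3u_i^2$ and Lemma 4(a), the $y$-average of these norms is at most $\sqrt{6Le_u(x_v)}=O(h\sqrt L)$.

Third, Lipschitz continuity gives $\bar f_i(x^*)-f_i(x^*)\le2\sigma$. ∎

**Theorem 1(a).** It suffices to reach accuracy $O(\varepsilon)$ and then rescale $\varepsilon$. Under Assumption 2(b), replace each loss by its Moreau envelope with parameter $\varepsilon$, plus $\varepsilon/2$. The new loss is 1-Lipschitz and $(1/\varepsilon)$-smooth, and it lies between $\phi_{ij}$ and $\phi_{ij}+\varepsilon/2$. So we may assume smooth losses.

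Put $K_0=\varepsilon^{-m/2}$. Then

$$Q_1=K_0^{2/3}(L/\varepsilon)^{1/3},\qquad Q_2=K_0^{2/(m+2)}(L/\varepsilon)^{m/(m+2)}.$$

- Suppose $K_0\le L/\varepsilon$. Then $K_0\le Q_1=Q$. Take $h\asymp\sqrt\varepsilon$ and $\sigma^{-2}=Q_1$. The accuracy is $O(h^2)$, and the cost is $O(Q_1)$ because $K_0\sigma\sqrt{L/\varepsilon}=Q_1$.
- Suppose $K_0>L/\varepsilon$. Then $L/\varepsilon\le Q_2\le\min\{Q_1,K_0\}$. Take $h^{-m}\asymp\sigma^{-2}=Q_2$. Now $\sigma h\sqrt L\asymp\varepsilon$, $\sigma^2L\le\varepsilon$ and $\sigma\sqrt L/h=O(1)$. The cost is $O(Q_2)$.
- The choice $h=1$, $\sigma=\varepsilon$ always gives accuracy $O(\varepsilon)$ at cost $O(\varepsilon^{-2})$.

To derandomize the first case, start from $\hat A=0$ and test (4) after every step. If it fails in a unit direction $p$, replace $\hat A$ by $\hat A+Epp^\top$ and redo the step. This lowers $\|E\|_F^2$ by $\|Ep\|^2>\sigma^2$, so it happens at most $M/\sigma^2$ times. The proof of Lemma 3 uses only (4), so it remains valid.

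In this variant, return $U(r)=\min_\lambda\max_i[\sum_v\lambda_vf_i(x_v)-r_i]$, minimized over probability vectors $\lambda$ on $\mathcal G_{\ell^*}$, and $x(r)=\sum_v\lambda_vx_v$. Convexity, the minimax theorem and (5) give accuracy $44Mh^2$. ∎

## Appendix D. Proofs of Theorem 2(a) and Corollary 1

**Algorithm 3 is well defined.** The entropy has infinite slope at the boundary of $\Delta$, so all iterates have $y>0$ and the three-point inequality applies. The saddle point in line 2 of Algorithm 1 is unique by strict convexity and concavity. Its domain is compact, and its objective is continuous apart from the lower semicontinuous function $g$. Hence it depends continuously on $\eta>0$. Since $V(\cdot,\bar z)$ is continuous and bounded, the intermediate value theorem provides the required step size.

**A bound from the divergence.** For $c\in[0,1]^M$ and $w,w'\in\mathcal W$ with positive weights,

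$$\sum_i\sqrt{c_i}\|\alpha_i-\alpha_i'\|\le\sqrt{6\,(c^\top y)\,D(w,w')}+D(w,w').\tag{6}$$

To see this, put $\delta_i=|\sqrt{y_i}-\sqrt{y_i'}|$. Then

$$\|\alpha_i-\alpha_i'\|\le y_i\Big\|\frac{\alpha_i}{y_i}-\frac{\alpha_i'}{y_i'}\Big\|+2\sqrt{y_i}\,\delta_i+\delta_i^2.$$

Now apply Cauchy–Schwarz and the Hellinger bound $\sum_i\delta_i^2\le\sum_iy_i\ln(y_i/y_i')$.

**One iteration.** Put $a^2=V(z,\bar z)$, $b^2=V(z^+,z)$ and $s^2=c^\top y^+$. The Hellinger bound also gives $\sqrt{c^\top y}\le s+b$. By the choice of $P^+$, we may replace $E=A(I-P)$ by $A(P^+-P)$ in both terms of $\mathcal E$. Hence (6) yields

$$\mathcal E\le\sqrt2\,b\big(\sqrt6(s+b)a+a^2\big)+\sqrt2\,a\big(\sqrt6sb+b^2\big)\le a(7sb+5b^2+2ab).$$

Since $\eta a\le1/10$, we get $\eta\mathcal E\le s^2+b^2+a^2/2$. Lemma 2 becomes

$$\eta[\mathcal K(x,w')-\mathcal K(x',w)]+a^2/2\le V(z',\bar z)-V(z',z^+)+c^\top y'.$$

**Summation.** The projections $P^+-P$ of different iterations are orthogonal. So for each $i$, the penalties $c_i$ sum to at most $\|A_i\|_F^2\le1$. Initially $V(z',\bar z)\le5/2+\ln M$. After $T$ iterations,

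$$\sum_t\eta_t[\mathcal K(x_t,w')-\mathcal K(x',w_t)]+\frac12\sum_ta_t^2\le\Omega.$$

Taking $z'$ to be a saddle point of $\mathcal K$ gives $\sum_ta_t^2\le2\Omega$. Either some $\eta_t$ equals $\Omega/\varepsilon$, or $\eta_t=1/(10a_t)$ for all $t$. In the second case, Jensen's inequality gives

$$\sum_t\eta_t\ge\frac{T^{3/2}}{10\sqrt{2\Omega}}\ge\frac\Omega\varepsilon.$$

In both cases the average $(\tilde x,\tilde w)$ has duality gap at most $\varepsilon$. By weak duality, $\underline H(r')=\min_x\mathcal K(x,\tilde w)-\tilde y^\top(r'-r)$ is the required minorant. ∎

**Corollary 1.** Mix an optimal solution of (1) with $\bar x$, giving weight $\varepsilon/\theta$ to $\bar x$. This shows that $H(r)\le-\varepsilon$ whenever $r_0\ge f^*+(1+2/\theta)\varepsilon$. Accept a level $r_0$ if the returned point has $\mathcal P\le0$, which implies that it is feasible with $f_0\le r_0$. All levels above this threshold are accepted. With $|f_0|\le1$, the level $2$ is accepted and $-2$ is rejected. Bisect until the accepted and rejected endpoints are within $\varepsilon$. ∎

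## Appendix E. Proof of Lemma 5

We use the following consequence of rotation invariance. Suppose adaptive products have revealed $P_{\mathcal U}G$ and $GP_{\mathcal V}$. Conditionally on them, $(I-P_{\mathcal U})G(I-P_{\mathcal V})$ is standard Gaussian on $\mathcal U^\perp\times\mathcal V^\perp$. This follows by induction, since each new product reveals one row or column of this block in a basis determined by the past.

We reveal extra information so that $G\mathcal V\subseteq\mathcal U$ always holds. Let $\nu=N-\dim\mathcal U\ge N/2$ before a step. Each product whose answer is not already known corresponds to one of two steps.

- A *left step* adds a unit vector $u\perp\mathcal U$ to $\mathcal U$. It reveals $G^\top u=h$, which is standard Gaussian on $\mathcal V^\perp$.
- A *right step* adds a unit vector $v\perp\mathcal V$ to $\mathcal V$, giving $\mathcal V^+$. Write $(I-P_{\mathcal U})Gv=\gamma u$ with $\|u\|=1$ and $\gamma>0$, and add $u$ to $\mathcal U$. Then $\gamma^2\sim\chi^2_\nu$ and $G^\top u=\gamma v+h$, where $h$ is an independent standard Gaussian on $(\mathcal V^+)^\perp$.

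Let $l=\dim\mathcal U-\dim\mathcal V$. We maintain a matrix $\Lambda$ with $l$ columns in $\mathcal U$, such that $S=G^\top\Lambda/\sqrt N$ has orthonormal columns orthogonal to $\mathcal V$. In particular, the columns of $\Lambda$ are orthogonal to $G\mathcal V$. After padding with zero columns, every update will have the form

$$\Lambda^+=\Lambda+(\Lambda a+\vartheta u)c^\top.$$

Here the unit vector $c$ is determined by the past. We will show that, conditionally on the past,

$$\|\mathbb Ea\|=O(1/N),\qquad\mathbb E\,aa^\top\preceq O(1/N)I,\qquad\mathbb E\vartheta^2=O(1).\tag{7}$$

**Left step.** Split $h=Sh_1+h_2$ orthogonally. The two parts are independent, and $h_2$ is standard Gaussian in dimension $\nu$. Take $c=e_{l+1}$, $a=-h_1/\|h_2\|$ and $\vartheta=\sqrt N/\|h_2\|$. The new column of $S$ is $h_2/\|h_2\|$. Since $\mathbb E\|h_2\|^{-2}=1/(\nu-2)$, (7) holds.

**Right step.** Write $S^\top v=\tau c$, where $\|c\|=1$ and $0\le\tau\le1$. The space $S(c^\perp)$ is already orthogonal to $\mathcal V^+$. Split $h=Sh_1+h_2$, where $h_1$ is standard Gaussian on $c^\perp\subset\mathbb R^l$. Then $h_2$ is an independent standard Gaussian on the orthogonal complement of $\mathcal V^++S(c^\perp)$. This complement has dimension $\nu$. It contains $p=Sc-\tau v$, and $\|p\|^2=1-\tau^2$. Take

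$$\delta=\Big\|p-\frac\tau\gamma h_2\Big\|,\qquad a=(\delta^{-1}-1)c+\frac{\tau}{\gamma\delta}h_1,\qquad\vartheta=-\frac{\tau\sqrt N}{\gamma\delta}.$$

Substitution gives $S^+c=(p-\tau h_2/\gamma)/\delta$, and $S$ is unchanged on $c^\perp$. So the invariant is preserved.

To check (7), put

$$X=\delta^2-1=\tau^2\frac{\|h_2\|^2-\gamma^2}{\gamma^2}-\frac{2\tau\langle p,h_2\rangle}\gamma.$$

Both $\|h_2\|^2$ and $\gamma^2$ have $\nu$ degrees of freedom. Therefore $\mathbb EX=2\tau^2/(\nu-2)$ and $\mathbb EX^4=O(\nu^{-2})$.

Let $h_3$ be the part of $h_2$ orthogonal to a fixed line containing $p$. Then $\delta\ge\tau\|h_3\|/\gamma$. Also, $\delta$ is at least the distance from $p$ to the line through $h_2$, which is $\|p\|\|h_3\|/\|h_2\|$. Since $\max\{\tau,\|p\|\}\ge1/\sqrt2$, these bounds give $\mathbb E\delta^{-4}=O(1)$.

For every $\delta>0$,

$$|\delta^{-1}-1|\le|X|/\delta,\qquad|\delta^{-1}-1+X/2|\le X^2/\delta.$$

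By Cauchy–Schwarz, $|\mathbb E\delta^{-1}-1|$, $\mathbb E(\delta^{-1}-1)^2$ and $\mathbb E(\gamma\delta)^{-2}$ are all $O(1/N)$. As $h_1$ is centered and independent of $(\gamma,\delta)$, (7) follows.

**Accumulation.** Because $u$ is orthogonal to the columns of $\Lambda$, (7) gives

$$\mathbb E\|\Lambda^+\|_F^2\le(1+O(1/N))\|\Lambda\|_F^2+O(1).$$

Thus $\mathbb E\|\Lambda\|_F^2=O(j)$ after $j\le q$ steps.

Put $Y=\Pi\Lambda$ and $Z=Y-[I_K\ 0]$. The $k$th initial step creates the column $\Lambda a+\vartheta e_k$, with $\mathbb E\|\Lambda a\|^2=O(K/N)$. Jensen's inequality gives $\mathbb E\vartheta\ge1$, so $\mathbb E(\vartheta-1)^2\le N/(\nu-2)-1=O(K/N)$. Hence $\mathbb E\|Z\|_F^2=O(K^2/N)$ after the first $K$ steps.

In later steps $\Pi u=0$, so $Z^+=Z+Yac^\top$. Using (7) and $\|Y\|_F^2\le2\|Z\|_F^2+2K$, we get

$$\mathbb E\|Z^+\|_F^2\le(1+O(1/N))\|Z\|_F^2+O(K/N).$$

At the end, $\mathbb E\|Z\|_F^2=O(Kq/N)$. Take $\lambda_k=\Lambda e_k$. ∎

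## Appendix F. Proof of Lemma 6

Let $\pi$ assign a sign $\pm1$ to each integer in an interval. Define $\psi_\pi$ by letting $\psi_\pi'$ equal $2j+\pi(j)$ on $[j-\frac14,j+\frac14]$. Between these intervals $\psi_\pi'$ is affine, and outside them it is constant. It is nondecreasing and 8-Lipschitz. Put

$$\Xi_\pi(a,a')=\tfrac12\left[\psi_\pi(a-a')+\psi_{-\pi}(a+a')\right].$$

For $j$ in the interval and $|a'|\le\frac14$, we have $\nabla\Xi_\pi(j,a')=(2j,-\pi(j))$.

Let $\omega^1,\dots,\omega^m\in\{\pm1\}^\kappa$ be independent, each uniform on a 4-wise independent family of polynomial size. Regard $\omega^i$ as a sign assignment on $\{1,\dots,\kappa\}$. Put $\bar\omega=\omega^1\otimes\dots\otimes\omega^m$, and let $\pi(j)=(-1)^{\lfloor(m-j)/2\rfloor}$ for $|j|\le m$. Define

$$\Gamma=\frac{32}{\kappa^2}\,\mathbb E\Big[\sum_i\Xi_{\omega^i}\Big(\kappa t_i,\frac{\langle\omega^i,\zeta_i\rangle}4\Big)+\frac18\,\Xi_\pi\Big(\sum_i\langle\omega^i,\zeta_i\rangle,\frac{b\kappa^2}4\langle\bar\omega,s\rangle\Big)\Big].$$

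At $(t^k,\zeta^k,e_k)$, every first argument is an integer and every second argument has magnitude at most $\frac14$. Moreover, $\pi(\sum_i\omega^i_{k_i})=\bar\omega_k$. Before multiplication by $32/\kappa^2$, the partial gradients are:

- in $t_i$: $2\kappa k_i$;
- in $\zeta_i$: $-\frac14\mathbb E[\omega^i_{k_i}\omega^i]+\frac14\mathbb E[\sum_j\omega^j_{k_j}\omega^i]=0$;
- in $s$: $-\frac{b\kappa^2}{32}\mathbb E[\bar\omega_k\bar\omega]=-\frac{b\kappa^2}{32}e_k$.

This gives the stated gradient.

A term $\kappa^{-2}\psi(\langle a,x\rangle)$ with $\|a\|\le R$ has data vector $a/R$. Its loss is $\kappa^{-2}R\|\psi'\|_\infty$-Lipschitz and $8\kappa^{-2}R^2$-smooth. In the first sum, $R$ and $\|\psi'\|_\infty$ are $O(\kappa)$. In the last term, $\|\psi'\|_\infty=O(1)$ and $R=O(\sqrt\kappa+b\kappa^2\sqrt K)$. By (3), all losses are $O(1)$-Lipschitz and $O(L)$-smooth. Repeating terms and scaling by constants turns $\Gamma$ into a single uniform average. ∎

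## Appendix G. Proofs of Theorems 1(b) and 2(b)

**Setup.** We build admissible instances on the ball of radius $R_0=\sqrt{2m+61}$ that are hard at accuracy $\varepsilon'=b/(260m)$. Rescaling the variable and the losses by constants then gives Assumptions 1 and 2(a), with $b=C_m\varepsilon$. These instances also satisfy Assumption 2(b). We may replace $L$ by $\min\{L,1/b\}$, since this changes $Q$ only by a constant factor.

Let $\kappa$ be the largest integer satisfying (3). Then

$$K\asymp\min\{\varepsilon^{-m/2},Q_2,\varepsilon^{-2}\}.$$

In both instances below, the constraints are $f_i=-t_i$. The level vector $r^k$ has $r^k_i=-t_i^k$ for $i\ge1$. Write $\Gamma^k=\Gamma(t^k,\zeta^k,e_k)$.

If $H(r^k)\le0$, a correct answer for $r^k$ has $t_i\ge t^k_i-\varepsilon'$ and $f_0\le r_0^k+\varepsilon'$. Lemma 6 and convexity give

$$\Gamma(t,\zeta,s)\ge\Gamma^k+b(1-s_k)-64m\varepsilon'.\tag{8}$$

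Note that $(64m+1)\varepsilon'\le b/4$.

Each instance depends on a standard Gaussian matrix $G$ with $N$ columns and at most $N$ rows. It is admissible when $\|G\|_2\le3\sqrt N$, which fails with probability at most $e^{-N/2}$. We normalize the data using this bound, so the losses do not depend on $G$. Each data product can be simulated by one product with $G$ or $G^\top$.

Consider an algorithm that makes at most $q$ products, and fix its random seed. Draw $k$ uniformly, independently of everything else.

**Instance A: $q=\Omega(K)$.** Let $G\in\mathbb R^{K\times N}$ with $N=2K+1$. The variables are $(t,\zeta,z)$. Set

$$f_0=\Gamma(t,\zeta,s)\ \text{ with }s=Gz/\sqrt N,\qquad r_0^k=\Gamma^k.$$

The point $z^k=\sqrt NG^\top(GG^\top)^{-1}e_k$ gives $s=e_k$. The mean of the inverse Wishart distribution gives $\mathbb E\|z^k\|^2=N/K\le3$. So with probability at least $0.95$ we have $\|z^k\|^2\le60$, and hence $H(r^k)\le0$. By (8), a correct answer then has $s_k\ge3/4$.

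Let $\hat G$ be the conditional mean of $G$ after the $q$ products. The remainder is the Gaussian block described at the start of Appendix E. Therefore

$$\mathbb E\|\hat G\|_F^2=KN-\mathbb E[(K-\dim\mathcal U)(N-\dim\mathcal V)]\le qN.$$

The answer for $r^k$ is determined by the products and has $\|z\|\le R_0$. Thus $\mathbb Es_k^2\le R_0^2(q/K+1/N)$. If $q/K$ and $\varepsilon$ are below small constants, then $s_k<3/4$ with probability at least $0.95$. The instance is then admissible and the answer wrong with probability above $1/3$, a contradiction.

**Instance B: $q=\Omega(KT)$.** Put $T=\lfloor(L/(bK))^{1/3}\rfloor$, and assume that $T$ exceeds a large constant. Let $G\in\mathbb R^{N\times N}$ with $N=KT$. The variables are $(t,\zeta,s,z)$. Padding $s$ with zeros where needed, define the linear map

$$\mathcal R(s,z)=\big(\sqrt T\,(Gz/\sqrt K-s),\ s\big)\in\mathbb R^{N+K}.$$

Let $\omega\in\{\pm1\}^{N+K}$ be uniform on a 4-wise independent family of polynomial size. Let $\operatorname{hub}(a)$ equal $a^2/2$ for $|a|\le1$ and $|a|-1/2$ otherwise. Set

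$$f_0=\Gamma+J,\qquad J=\frac b{120}\mathbb E_\omega\operatorname{hub}(\langle\omega,\mathcal R\rangle),\qquad r_0^k=\Gamma^k+\frac b4.$$

When $\|G\|_2\le3\sqrt N$, the map $\mathcal R$ has norm at most $5T$. The linear forms in $J$ then have squared norm at most $50KT^3\le50L/b$. Since $bL\le1$, the function $J$ is admissible.

The second and fourth moments of $\langle\omega,\mathcal R\rangle$ give $\mathbb E_\omega|\langle\omega,\mathcal R\rangle|\ge\|\mathcal R\|/\sqrt3$. Hence

$$\frac b{120}\Big(\frac{\|\mathcal R\|}{\sqrt3}-\frac12\Big)\le J\le\frac b{240}\|\mathcal R\|^2.\tag{9}$$

*A good point exists.* Let $G'$ consist of the first $N-K-1$ columns of $G$. Put $z^k=\sqrt K(G')^\dagger e_k$, padded with zeros. Rotation invariance and the inverse Wishart mean give

$$\mathbb E\|z^k\|^2=\frac{N-K-1}N\le1,\qquad\mathbb E\|\mathcal R(e_k,z^k)\|^2=\frac{T(K+1)}N+1\le3.$$

With probability at least $0.9$, both squared norms are at most 60. Then $J\le b/4$ at this point, so $H(r^k)\le0$. By (8), a correct answer has $0\le J\le b(s_k-1/2)$. By (9), it must satisfy

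$$s_k\ge1/2,\qquad\|\mathcal R(s,z)\|\le208\,s_k.\tag{10}$$

*The algorithm does not find one.* Precede its products by $G^\top e_1,\dots,G^\top e_K$. Follow them by multiplying $G$ with the $z$-parts of its $K$ answers. Suppose that $(q+2K)/N$ is below a small constant, and apply Lemma 5. For the answer to $r^k$ we have $\lambda_k\perp Gz$, so

$$s_k=-\langle\lambda_k,Gz/\sqrt K-s\rangle-\langle\Pi\lambda_k-e_k,s\rangle\le\beta_k\|\mathcal R(s,z)\|,$$

where $\beta_k^2=\|\lambda_k\|^2/T+\|\Pi\lambda_k-e_k\|^2$. Lemma 5 gives $\mathbb E\beta_k^2=O((q+2K)/N)$. Thus $\beta_k<1/208$ with probability at least $0.95$, and then (10) fails. Again the instance is admissible and the answer wrong with probability above $1/3$. Therefore $q+2K=\Omega(N)$, and $q=\Omega(KT)$ because $T$ is large.

**Conclusion.** If $T$ is bounded, Instance A already gives $\Omega(K(T+1))$. So in all cases

$$q=\Omega\big(K+K^{2/3}(L/b)^{1/3}\big).$$

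If $K\asymp\varepsilon^{-m/2}$, the second term is $\Omega(Q_1)$. Otherwise the first term is $\Omega(\min\{Q_2,\varepsilon^{-2}\})$. This proves Theorem 1(b).

For Theorem 2(b), use Instance B with $m=\kappa=K=1$. It has a single level vector and gives $q=\Omega((L/\varepsilon)^{1/3})$. For larger $m$, repeat the constraint. ∎
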